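\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{proposition}[theor]{Proposition}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp Limits for Cure Models \\ with Many Covariate Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mixture cure model can combine a parametric cure probability with unspecified conditional laws for the lifetime of the uncured subjects and for the censoring time. Existing estimators for this model treat discrete covariates by splitting the sample into cells, and their theory keeps the number of cells fixed.

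We determine how small the cells can be. Suppose that in every cell a subject is still under observation after the cure threshold with probability at least $z$, where $z$ is known, and let $r=(1-\sqrt z)/(1+\sqrt z)$. With $k$ subjects per cell, the minimax error for the cure parameter does not vanish as the number of cells grows, but settles at the order $r^k$. For the logarithm of a common cure probability its limit is exactly $2\artanh(r^{k+1})$. A reweighted Nelson-Aalen statistic attains this value. The matching example alternates failures and censorings at Chebyshev nodes, and rests on an identity from quantum control. If $z>1/4$, the minimax error with $n$ subjects in cells of size $k$ is of order $r^k+n^{-1/2}$ for all $n$ and $k$; this fails for small $z$. Under random sampling from $m$ equally likely cells, the rate $n^{-1/2}$ is attainable for $m$ up to the order $n/\log n$ and not beyond, and uniform consistency is possible if and only if $m\le n^{1+o(1)}$. These two thresholds persist when all hazard rates are analytic and nearly constant.
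\end{abstract}

\section{Introduction}

Cure models describe right censored lifetimes in a population where some subjects never fail. The quantity of main interest is often the probability of cure given the covariates. The law of the lifetime of the uncured subjects, called the \emph{latency}, is then a nuisance. Patilea \& Van Keilegom (2017) proposed to model only the cure probability, through a parameter $\beta$, and to recover the latency and the censoring law from the conditional law of the observations. Their asymptotic theory for $\beta$ starts from a uniformly consistent estimator of this conditional law. For a discrete covariate with finite support they use the empirical law within each \emph{cell}, that is, among the subjects who share a covariate value. They note in their Section 4.4 that such covariates play no part in the curse of dimensionality. The presmoothing estimator of Musta \emph{et al.} (2022) treats discrete covariates in the same way.

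The remark is correct when the number of cells is fixed. However, ten binary covariates already produce about a thousand cells, and so may a covariate such as the treatment centre. The conditional law of the observations can then no longer be estimated. One may still hope to estimate $\beta$, since it is shared by all the cells. For treatment effects the analogous hope is justified: Zeng \emph{et al.} (2024) show that an effect common to $m$ cells can be estimated from $n$ subjects with mean squared error of order $1/n+m/n^2$. Cells of bounded size are thus enough for the parametric rate.

We show that cure models behave differently, and we compute the loss. It is governed by a lower bound $z$ on the probability of being observed beyond the cure threshold, through
\begin{equation}\label{def_r}
r=\frac{1-\sqrt z}{1+\sqrt z}\qquad\text{and}\qquad
\eps_k=2\artanh(r^{k+1})=\log\frac{1+r^{k+1}}{1-r^{k+1}}.
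\end{equation}
With at most $k$ subjects per cell, every estimator of $\beta$ has a worst-case error at least of order $r^k$, however many cells are observed. Given $z$ and enough cells of size $k$, an explicit estimator attains this order. When the cure probability is the same in all cells and the error is measured on the logarithmic scale, the two bounds meet at $\eps_k$. In comparison, plugging in the empirical law of each cell leaves a worst-case bias that decays only like $(1-z)^k/k$. For $z=0.3$ the two bases are $0.29$ and $0.7$. From these results we deduce how many equally likely cells a random sample can afford: of the order of $n/\log n$ for the parametric rate, and $n^{1+o(1)}$ for uniform consistency.

Section \ref{sec_model} describes the model, rewrites the inversion formula on the scale of ranks, and states the lower bounds. It closes with a discussion of earlier work. The estimator is built in Section \ref{sec_est}. Section \ref{sec_asym} gives the minimax rates, first for cells of equal size and then for random sampling, and Section \ref{sec_num} gives some numerical values. The proofs are collected in the Appendix.

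\section{The model}\label{sec_model}

\subsection{A mixture cure model with many cells}

The covariate $X$ takes values in $\{1,\dots,m\}$. We take the cure threshold as the unit of time, so that the lifetime $T$ takes values in $[0,1]\cup\{\infty\}$, and $T=\infty$ means cure. The censoring time $C$ takes values in $[0,\infty)$, and we observe $Y=T\wedge C$ and $\delta=\mathbf 1\{T\le C\}$. We assume that, for every $x$,
\begin{equation}\label{cond}
C\perp T\mid X=x,\qquad \PP(T=C\mid x)=0,\qquad \PP(Y>1\mid x)\ge z,
\end{equation}
where $z\in(0,1)$ is given. Let $L=\log(1/z)$. The probability $\phi(x,\beta)=\PP(T<\infty\mid x)$ follows the parametric model
\begin{equation}\label{param}
\ell(x,\beta)\stackrel{def}{=}-\log\{1-\phi(x,\beta)\}=g(\beta^\top v_x),\qquad \beta\in B,
\end{equation}
with a known function $g$ and known regressors $v_x\in\R^p$. The logistic model corresponds to $g(s)=\log(1+e^s)$. The following conditions are in force throughout.
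\begin{itemize}
\item[(A1)] The set $B\subset\R^p$ is compact and convex, $\|v_x\|\le c_v$ for all $x$, and the smallest eigenvalue of $m^{-1}\sum_x v_xv_x^\top$ is at least $c_0>0$.
\item[(A2)] The function $g$ is continuously differentiable on $\R$, with $g'>0$.
\item[(A3)] There are an interior point $\beta_*$ of $B$ and $\zeta>0$ such that $\zeta\le \ell(x,\beta_*)\le L-\zeta$ for all $x$.
\end{itemize}
By (\ref{cond}) the cure probabilities lie in $[z,1]$. Condition (A3) asks that one parameter value keep them away from the ends of this interval. The regressors may change with $m$, but $p,B,g,z,\beta_*,c_0,c_v$ and $\zeta$ do not. The letters $c$ and $M$ denote positive constants that depend only on these quantities and may vary from line to line, and $a\asymp b$ means $cb\le a\le Mb$.

We obtain exact constants in the \emph{homogeneous model}, where $p=1$, $v_x=1$, $g(s)=s$ and $B=[0,L]$. In that model all cells have the cure probability $e^{-\beta}$.

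\subsection{Notation and minimax risk}

Let $\cP$ be the set of all families $P=(P_1,\dots,P_m)$ of conditional laws of $(T,C)$ that satisfy (\ref{cond}) and (\ref{param}) for some $\beta=\beta(P)\in B$. This value is unique by (A1) and (A2). We also consider a much smaller class. For $\omega>0$, let $\cP_\omega$ consist of those $P\in\cP$ for which, in each cell $x$, the variables $T$ and $C$ have hazard rates on $[0,1]$ that extend analytically to the complex disc $|t|<2$, and stay on this disc within $\omega$ of the constants $\ell(x,\beta_*)$ and $L-\ell(x,\beta_*)$, respectively. In statements about $\cP_\omega$, the constants may also depend on $\omega$.

A \emph{design} is a vector of cell sizes $(n_1,\dots,n_m)$ with sum at most $n$. It is either fixed, or random with a law that does not depend on $P$. Given the design, we observe $n_x$ pairs $(Y,\delta)$ generated from $P_x$ for each $x$, all independent. Let $K=\max_x n_x$. The minimax risk is
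$$
R=\inf_{\widehat\beta}\,\sup_{P\in\cP}\EE_P\|\widehat\beta-\beta(P)\|,
$$
where the infimum runs over all estimators, possibly randomized. We write $R_\omega$ for the same quantity over $\cP_\omega$, so that $R_\omega\le R$.

\subsection{The key tool: an inversion formula on the rank scale}

Consider one cell, and drop $x$ from the notation. Let $H$ be the law of $Y$, let $V$ be an independent uniform variable on $(0,1)$, and define
$$
U=H((Y,\infty))+V\,H(\{Y\}),\qquad \rho(u)=\PP(\delta=1\mid U=u).
$$
The variable $U$ is the fraction of the population still at risk when the subject leaves the study. It is uniform on $(0,1)$, and $Y$ is almost surely a non-increasing function of $U$.

\begin{lem}\label{lem_inv}
Under (\ref{cond}), $\rho=0$ almost everywhere on $(0,z)$, and
\begin{equation}\label{inv}
\ell\stackrel{def}{=}-\log\PP(T=\infty)=\int_z^1\frac{\rho(u)}{u}\,du .
\end{equation}
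\end{lem}

Conversely, take a measurable $\rho:(z,1)\to[0,1]$ and extend it by zero. A \emph{$\rho$-sample} consists of independent pairs $(U_i,\delta_i)$, with $U_i$ uniform and $\PP(\delta_i=1\mid U_i)=\rho(U_i)$. Its \emph{rank data} are the indicators $\delta_i$, the set $\{i:U_i>z\}$, and the order of the $U_i$ within this set.

We look for two functions $\rho$ that give different values to (\ref{inv}), but the same law to the rank data of $k$ subjects. The second requirement is a system of nonlinear equations indexed by the binary words of length at most $k$. It has an explicit solution. For $k\ge1$, define the nodes
\begin{equation}\label{nodes}
u_i=\frac{1+z}{2}+\frac{1-z}{2}\cos\frac{i\pi}{k+1},\qquad i=0,\dots,k+1,
\end{equation}
which decrease from $1$ to $z$. Let $\sigma_k$ be the function equal to $(-1)^{k-i}$ on $(u_{i+1},u_i]$.

\begin{proposition}\label{prop_rank}
Let $\bar\rho\in[0,1]$, $|\eta|\le\min(\bar\rho,1-\bar\rho)$ and $\rho^\pm=\bar\rho\pm\eta\sigma_k$ on $(z,1)$. For every sample size up to $k$, the rank data of a $\rho^+$-sample and of a $\rho^-$-sample have the same law. On the other hand,
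$$
\int_z^1\frac{\rho^\pm(u)}{u}\,du=\bar\rho L\pm2\eta\,\eps_k .
$$
\end{proposition}

In the extreme case $\bar\rho=\eta=1/2$, the follow-up consists of $k+1$ periods, which contain alternately only failures and only censorings. Exchanging the two kinds of period moves the cure probability from $\sqrt z\,e^{-\eps_k}$ to $\sqrt z\,e^{\eps_k}$, and the ranks of $k$ subjects cannot detect the exchange.

\subsection{Identification issues in small cells}

An estimator may use the observed times as well as their ranks, and it may compare different cells. The next result shows that neither removes the ambiguity.

\begin{theor}\label{th_low}
Assume (A1)-(A3), and consider any design and any $k\ge1$.
\begin{itemize}
\item[$(i)$] We have $R\ge c\,\eps_k\,\PP(K\le k)$. In the homogeneous model this holds with $c=1$.
\item[$(ii)$] For each $\omega>0$ there are $c>0$ and $A>1$, not depending on $k$ or on the design, with the following property. There exist $\beta^+,\beta^-\in B$ at distance $2cA^{-k}$, and finitely supported priors on $\{P\in\cP_\omega:\beta(P)=\beta^+\}$ and on $\{P\in\cP_\omega:\beta(P)=\beta^-\}$, under which the data have exactly the same law given any cell sizes with $K\le k$. Hence $R_\omega\ge cA^{-k}\,\PP(K\le k)$.
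\end{itemize}
\end{theor}

Part $(i)$ uses discrete laws whose supports depend on the cell. Part $(ii)$ has a less precise base, but shows that an exponential lower bound holds arbitrarily close to a model with constant hazard rates.

Patilea \& Van Keilegom (2017) also require an atom of the uncensored lifetimes at the cure threshold; see their condition (4.2). This does not remove the obstruction. Suppose that we add the condition $\PP(Y=1,\delta=1\mid x)\ge a$, where $0<\log(1+a/z)<\zeta$. Apply the construction of part $(i)$ with $z+a$ in place of $z$ and $g-\log(1+a/z)$ in place of $g$. Then let each cured subject fail at time $1$ with probability $a/(z+a)$. The new laws belong to $\cP$ and have the required atom. The new data are obtained from the old ones by replacing each observation with $Y>1$ by $(1,1)$ with that same probability, so they are no more informative. The bound $c\,\eps_k\PP(K\le k)$ therefore remains true, with $\eps_k$ computed at $z+a$.

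\subsection{Relation to previous work}

The results of Patilea \& Van Keilegom (2017) and Musta \emph{et al.} (2022) concern a fixed covariate space. Burke \& Patilea (2021) avoid estimating the latency by inverse probability weighting, which requires an estimator of the conditional censoring law. Theorem \ref{th_low} shows that, in cells of bounded size, no method can dispense with restrictions on both laws. It is an incidental parameter effect in the sense of Neyman \& Scott (1948), and is related to the curse of dimensionality described by Robins \& Ritov (1997).

The closest quantitative results that we know concern uncensored data. For an average treatment effect with $m$ cells, Zeng \emph{et al.} (2024) bound the minimax risk up to logarithmic factors, and they show that a homogeneous effect makes the problem much easier. Our lower bounds hold \emph{under} the corresponding parametric restriction. Polynomial approximation within small groups is used by Lee \& Weidner (2021) to bound treatment effects, and by Davezies \emph{et al.} (2021) in short logit panels. Its duality with moment matching is classical in functional estimation; see Lepski \emph{et al.} (1999) and Wu \& Yang (2016). For censored data, the bias of the Kaplan-Meier estimator is known to decay exponentially with the sample size (Zhou 1988, Stute 1994). We are not aware of an earlier determination of the smallest possible bias.

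Several ingredients of our proofs are borrowed. Formula (\ref{inv}) is a quantile version of the representation of the hazard through $\PP(\delta=1\mid Y)$, used for instance by Dikta (1998). The function $\sigma_k$ is the extremal sign function of best $L^1$ approximation (DeVore \& Lorentz 1993, Chapter 3). The link between laws of ordered words and iterated integrals appears in Chang \emph{et al.} (2017). The vanishing of the iterated integrals behind Proposition \ref{prop_rank} comes from quantum control. There, (\ref{nodes}) are the pulse times of the decoupling sequence of Uhrig (2007), and the general identity is due to Yang \& Liu (2008). Finally, the use of Ramsey's theorem to reduce an arbitrary procedure to one based on order follows Yao (1981).

\section{Minimum bias estimation}\label{sec_est}

Consider $k$ subjects from one cell, and let $\delta_{[j]}$ be the indicator attached to the $j$th largest observation. By (\ref{cond}), tied observations almost surely have the same indicator, so ties may be broken arbitrarily. The Nelson-Aalen estimator of $\ell$ is
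$$
\widetilde\ell=\sum_{j=1}^k\frac{\delta_{[j]}}{j},
$$
with $\widetilde\ell=0$ if $k=0$. To correct it, define a polynomial $q$ and coefficients $b_0=1,b_1,\dots,b_k$ by
\begin{equation}\label{def_q}
q(u)=\prod_{i=1}^k\Big(1-\frac{u}{u_i}\Big)=\sum_{j=0}^k b_j\binom kj u^j(1-u)^{k-j},
\end{equation}
and set
\begin{equation}\label{def_l}
\widehat\ell=\sum_{j=1}^k(1-b_j)\frac{\delta_{[j]}}{j}+\frac12\int_z^1\frac{q(u)}{u}\,du .
\end{equation}
This statistic uses $z$, but not the value of the cure threshold.

\begin{proposition}\label{prop_cell}
Assume (\ref{cond}).
\begin{itemize}
\item[$(i)$] For $k\ge0$, we have $\ell-\EE\widetilde\ell=\int_z^1\rho(u)(1-u)^ku^{-1}du\in[0,L(1-z)^k]$ and $\Var\widetilde\ell\le2/\{(k+1)z^2\}$.
\item[$(ii)$] For $k\ge1$, we have $|\EE\widehat\ell-\ell|\le\eps_k$ and $\Var\widehat\ell\le Mz^{-k}$.
\item[$(iii)$] If $z>1/4$, then $\Var\widehat\ell\le M/k$ for $k\ge1$.
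\end{itemize}
\end{proposition}

It remains to combine the cells. Let $J$ be a non-empty set of cells, let $Z_x$ be one of the two statistics above computed in cell $x$, and let $G$ be a primitive of $g$. We estimate $\beta$ by solving the convex problem
\begin{equation}\label{def_beta}
\widehat\beta=\arg\min_{\beta\in B}\frac1{|J|}\sum_{x\in J}\big\{G(\beta^\top v_x)-Z_x\,\beta^\top v_x\big\}.
\end{equation}

\begin{proposition}\label{prop_reg}
Assume (A1) and (A2), let the design be fixed, and suppose that the smallest eigenvalue of $|J|^{-1}\sum_{x\in J}v_xv_x^\top$ is at least $c_0/2$. Then there is a constant $M_0$, equal to $1$ in the homogeneous model, such that for all $P\in\cP$ and $\beta=\beta(P)$,
$$
\EE\|\widehat\beta-\beta\|\le\frac{M_0}{|J|}\Big\{\sum_{x\in J}|\EE Z_x-\ell(x,\beta)|+\Big(\sum_{x\in J}\Var Z_x\Big)^{1/2}\Big\}.
$$
\end{proposition}

\section{Minimax results}\label{sec_asym}

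\subsection{Cells of equal size}

\begin{theor}\label{th_bal}
Assume (A1)-(A3), and let each of the $m$ cells contain $k\ge1$ subjects, so that $n=mk$.
\begin{itemize}
\item[$(i)$] In the homogeneous model, $\eps_k\le R\le\eps_k+M(mz^k)^{-1/2}$. In particular, for every $k$ and every $z\in(0,1)$,
$$
\lim_{m\to\infty}R=2\artanh\bigg\{\Big(\frac{1-\sqrt z}{1+\sqrt z}\Big)^{k+1}\bigg\}.
$$
\item[$(ii)$] In general,
$$
c\,(r^k+n^{-1/2})\le R\le M\min\big\{r^k+(mz^k)^{-1/2},\;(1-z)^k+n^{-1/2}\big\}.
$$
\item[$(iii)$] If $z>1/4$, then $R\asymp r^k+n^{-1/2}$, uniformly in $m$ and $k$. In this case $R=O(n^{-1/2})$ if and only if
$$
k\ge\frac{\log n}{2\log(1/r)}-O(1).
$$
\end{itemize}
\end{theor}

Part $(i)$ also answers a question about a single censored sample. Among all bounded statistics based on $k$ observations, the smallest worst-case bias for $-\log\PP(T>1)$ under (\ref{cond}) is $\eps_k$, and (\ref{def_l}) attains it. Indeed, a statistic with a smaller worst-case bias could be averaged over many cells, which would contradict $R\ge\eps_k$.

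Some restriction on $z$ is needed in part $(iii)$, although we do not claim that $1/4$ is the critical value.

\begin{proposition}\label{prop_small}
Consider a model (\ref{param}) for which (A1)-(A3) hold for all large $m$ with a value $z_1$ in place of $z$. If $z<z_1$ is small enough, then for $m=\lceil r^{-2k}\rceil$ cells of size $k$ we have $R/(r^k+n^{-1/2})\to\infty$ as $k\to\infty$.
\end{proposition}

\subsection{Random sampling}

We now turn to $n$ independent copies of $(Y,\delta,X)$, with $X$ uniform on $\{1,\dots,m\}$ and $m=m_n$. When the cells are small on average, the largest ones determine the risk. The upper bounds in parts $(iii)$ and $(iv)$ below are obtained by discarding all cells below a suitable size.

\begin{theor}\label{th_iid}
Assume (A1)-(A3) and uniform random sampling of the cells, and let $n\to\infty$.
\begin{itemize}
\item[$(i)$] If $m\le2zn/\log n$, then $R\asymp n^{-1/2}$. There is a constant $M_1$ such that $R\ge cn^{-1/4}$ for all large $n$ if $m\ge M_1n/\log n$.
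\item[$(ii)$] We have $R\to0$ if and only if $\limsup\,(\log m/\log n)\le1$.
\item[$(iii)$] If $m\log n/n\to\infty$ and $\log m/\log n\to1$, then
$$
R=\exp\bigg[-\{1+o(1)\}\log(1/r)\,\frac{\log n}{\log(m\log n/n)}\bigg].
$$
\item[$(iv)$] If $n^k/m^{k-1}\to\infty$ and $n^{k+1}/m^k\to0$ for a fixed $k\ge1$, then $R\asymp r^k$ for all large $n$. In the homogeneous model, $R\to\eps_k$.
\end{itemize}
Parts $(i)$ and $(ii)$ also hold for $R_\omega$, for every $\omega>0$.
\end{theor}

For example, if the average cell size $n/m$ is constant, then $R=r^{(1+o(1))\log n/\log\log n}$. This tends to zero, but more slowly than any power of $n$. With $d$ independent fair binary covariates and a cure model of fixed dimension, the parametric rate is lost at $d=\log_2n-\log_2\log n+O(1)$, and uniform consistency is possible exactly when $d\le\{1+o(1)\}\log_2n$.

Our bounds leave two quantities undetermined. One is the exact polynomial exponent of $R$ for cells of logarithmic size, under random sampling or when $z\le1/4$. The other is the best base $A$ for the analytic class $\cP_\omega$.

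\section{Numerical illustration}\label{sec_num}

Take $z=0.3$ and $k=2$, so that the nodes are $1$, $0.825$, $0.475$ and $0.3$. In a first population, failures occur only while the fraction at risk lies between $0.825$ and $0.475$, and all other exits are censorings. The cure probability is $0.475/0.825\approx0.576$. In a second population the two roles are exchanged, and the cure probability is $0.825\times0.3/0.475\approx0.521$. When each cell has its own unknown time scale, no test based on pairs separates these two values uniformly, whatever the number of pairs.

Table \ref{tab} compares $\eps_k$ with the worst-case bias of the Nelson-Aalen estimator after the best constant has been added to it. By Proposition \ref{prop_cell}$(i)$, the latter equals $\frac12\int_z^1(1-u)^ku^{-1}du$, which is of order $(1-z)^k/k$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|l|ccc}
\hline
$z$ & Statistic & $k=2$ & $k=5$ & $k=10$\\
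\hline
$0.1$ & Recentred Nelson-Aalen & $.50$ & $.24$ & $.092$\\
 & Optimal, $\eps_k$ & $.28$ & $.039$ & $.0015$\\
\hline
$0.3$ & Recentred Nelson-Aalen & $.13$ & $.026$ & $.0026$\\
 & Optimal, $\eps_k$ & $.050$ & $.0012$ & $.0000027$\\
\hline
\end{tabular}
\caption{{\sl Worst-case bias for the logarithm of the cure probability, computed from the exact formulae.}}\label{tab}
\end{center}
\end{table}

\section{Appendix: Proofs}

By (A1) and (A2), $g'$ lies between two positive constants on a compact interval containing all the values $\beta^\top v_x$. In particular, $|\ell(x,\beta)-\ell(x,\beta')|\le M\|\beta-\beta'\|$. Note also that $\eps_k\asymp r^k$ and $\eps_k\le2\artanh r=L/2$. Throughout, $\xi$ is a fixed unit vector of $\R^p$.

\begin{proof}[Proof of Lemma \ref{lem_inv}]
If $\delta=1$, then $Y\le1$ and $U\ge H((1,\infty))\ge z$. This proves the first claim, and shows that the integral in (\ref{inv}) equals $\EE(\delta/U)$. Let $H_1(dt)=\PP(Y\in dt,\delta=1)$. By independence, the hazard measure of $T$ on $[0,1]$ is $\Lambda_T(dt)=H_1(dt)/H([t,\infty))$. Now
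$$
\EE(\delta/U)=\int_{[0,1]}\int_0^1\frac{dv}{H((t,\infty))+vH(\{t\})}\,H_1(dt).
$$
The continuous part of $H_1$ contributes the total mass of the continuous part of $\Lambda_T$. At an atom $t$ of $H_1$ we have $H(\{t\})=H_1(\{t\})$, because $T$ and $C$ have no common atom. Such an atom therefore contributes
$$
\log\frac{H([t,\infty))}{H((t,\infty))}=-\log\{1-\Lambda_T(\{t\})\}.
$$
By the product-integral formula for a survival function, these contributions add up to $-\log\PP(T>1)$.
\end{proof}

Part $(i)$ of the next lemma is the identity of Yang \& Liu (2008), and we include its short Fourier proof. Parts $(ii)$ and $(iii)$ are classical computations in $L^1$ approximation.

\begin{lem}\label{lem_sigma}
\begin{itemize}
\item[$(i)$] If $1\le j\le k$ and $\nu_1,\dots,\nu_j\in\{0,1\}$ have an odd sum, then
$$
\int_{1>w_1>\dots>w_j>z}\;\prod_{i=1}^j\sigma_k(w_i)^{\nu_i}\,dw_1\cdots dw_j=0 .
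$$
\item[$(ii)$] For every polynomial $Q$ of degree less than $k$, $\int_z^1\sigma_k(u)Q(u)\,du=0$.
\item[$(iii)$] $\int_z^1\sigma_k(u)u^{-1}du=2\eps_k$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_sigma}]
Substitute $u(\theta)=(1+z)/2+\{(1-z)/2\}\cos\theta$, $0<\theta<\pi$. Then $\sigma_k(u(\theta))=(-1)^kf(\theta)$ almost everywhere, where, in $L^2(0,\pi)$,
\begin{equation}\label{square}
f(\theta)=\sgn\sin\{(k+1)\theta\}=\frac4\pi\sum_{l\ge1\text{ odd}}\frac{\sin\{l(k+1)\theta\}}{l}.
\end{equation}

$(i)$ Up to a constant factor, the integral is $F_j(\pi)$, where $F_0=1$ and
$$
F_i(\theta)=\int_0^\theta F_{i-1}(s)f(s)^{\nu_i}\sin s\,ds .
$$
The value $F_j(\pi)$ is continuous in $f\in L^1(0,\pi)$, so we may replace $f$ by a partial sum of (\ref{square}). We claim that $F_i$ is then a finite linear combination of the functions
$$
\begin{array}{lll}
\cos[\{l(k+1)+a\}\theta], & l\text{ even},\ |a|\le i, & \text{if }\nu_1+\dots+\nu_i\text{ is even},\\[2pt]
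\sin[\{l(k+1)+a\}\theta], & l\text{ odd},\ |a|\le i, & \text{if }\nu_1+\dots+\nu_i\text{ is odd},
\end{array}
$$
with integers $l$ and $a$. This holds for $i=0$. Multiplication by $\sin s$ exchanges sines and cosines, and changes $a$ by one. Multiplication by $f$ exchanges sines and cosines, and changes the parity of $l$. Hence, if $\nu_1+\dots+\nu_i$ is even, the integrand defining $F_i$ is a combination of sines with $l$ even and $|a|\le i$. Its integral is a combination of the corresponding cosines and a constant. If the sum is odd, the integrand is a combination of cosines with $l$ odd and $|a|\le i\le k$. None of these frequencies is zero, so its integral is a combination of the corresponding sines. This proves the claim. Sines of integer frequency vanish at $\pi$, and so $F_j(\pi)=0$.

$(ii)$ The function $Q(u(\theta))\sin\theta$ is a combination of $\sin\theta,\dots,\sin k\theta$, and these are orthogonal to (\ref{square}).

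$(iii)$ Since $u(\theta)=\frac14(1+\sqrt z)^2|1+re^{\mathrm{i}\theta}|^2$, we have $-u'(\theta)/u(\theta)=2\sum_{j\ge1}(-1)^{j-1}r^j\sin j\theta$. For odd $l$, $(-1)^{l(k+1)-1}=(-1)^k$. Parseval's identity thus gives the value $4\sum_{l\text{ odd}}r^{l(k+1)}/l=4\artanh(r^{k+1})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_rank}]
Take a $\rho$-sample of size $k'\le k$. A value of the rank data specifies the $j$ subjects with $U>z$, listed by decreasing $U$, and their indicators $d_1,\dots,d_j$. Its probability is
$$
z^{k'-j}\int_{1>w_1>\dots>w_j>z}\;\prod_{i=1}^j\rho(w_i)^{d_i}\{1-\rho(w_i)\}^{1-d_i}\,dw_1\cdots dw_j .
$$
Insert $\rho=\bar\rho\pm\eta\sigma_k$ and expand the product. The terms with an even number of factors $\sigma_k$ do not depend on the sign. The others vanish by Lemma \ref{lem_sigma}$(i)$. The last assertion follows from Lemma \ref{lem_sigma}$(iii)$.
\end{proof}

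\begin{proof}[Proof of Theorem \ref{th_low}$(i)$]
\emph{Step 1: two parameter values.} Let $\beta^\pm=\beta_*\pm c\,\eps_k\xi$ and $\ell_x^\pm=\ell(x,\beta^\pm)$, and define
$$
\bar\rho_x=\frac{\ell_x^++\ell_x^-}{2L},\qquad
\eta_x=\frac{\ell_x^+-\ell_x^-}{4\eps_k},\qquad
\rho_x^\pm=\bar\rho_x\pm\eta_x\sigma_k .
$$
We have $|\eta_x|\le Mc$. By (A3), if $c$ is small enough, then for all $k$ and $x$ we have $\beta^\pm\in B$ and $|\eta_x|\le\min(\bar\rho_x,1-\bar\rho_x)$. In the homogeneous model we take instead $\beta^\pm=L/2\pm\eps_k$, which gives $\bar\rho_x=\eta_x=1/2$. In both cases $\int_z^1\rho_x^\pm(u)u^{-1}du=\ell_x^\pm$, by Proposition \ref{prop_rank}. It is enough to show that every estimator $\widehat\beta$ has maximal risk at least $\frac12\|\beta^+-\beta^-\|\,\PP(K\le k)$. Since the loss and the set $B$ are convex, we may assume that $\widehat\beta$ is non-randomized and takes values in $B$.

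\emph{Step 2: times at which the estimator uses only ranks.} Call a data set \emph{regular} if all its times lie in $(0,1)\cup\{2\}$ and those in $(0,1)$ are distinct. Its \emph{pattern} consists of the cell sizes, all the indicators, the set of subjects with $Y<1$, and the order of their times. There are finitely many patterns. A regular data set is determined by its pattern and by the set of its times in $(0,1)$.

Fix $\alpha>0$, and partition $B$ into finitely many parts of diameter at most $\alpha$. Let $D_0=\{1-1/i:i\ge2\}$. We colour each $n$-element subset of $D_0$ by the following map from patterns to parts: given a pattern with $j$ times in $(0,1)$, use the $j$ smallest elements of the subset as these times, and record the part that contains $\widehat\beta$. There are finitely many colours. By the theorem of Ramsey (1930), for any finite colouring of the $n$-element subsets of an infinite set, there is an infinite subset all of whose $n$-element subsets have the same colour. Let $D\subset D_0$ be such a subset. Any set of $j\le n$ elements of $D$ is the initial segment of an $n$-element subset of $D$. Hence there is a $B$-valued function $\widetilde\beta$ of the pattern alone such that
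\begin{equation}\label{ramsey}
\|\widehat\beta-\widetilde\beta\|\le\alpha\quad\text{on every regular data set with times in }D\cup\{2\}.
\end{equation}

\emph{Step 3: two elements of $\cP$.} Let $N\ge1$, and choose points of $D$
$$
t_{1,1}<\dots<t_{1,2N}<t_{2,1}<\dots<t_{2,2N}<\dots<t_{m,2N}.
$$
Divide $(z,1]$ into intervals $I_1,\dots,I_N$ of equal length, numbered from right to left. Fix a cell $x$ and a sign, and write $\rho=\rho_x^\pm$. Since $0\le\rho\le1$, we can split $I_l$ into a right subinterval $I_l^1$ and a left subinterval $I_l^0$ such that
\begin{equation}\label{split}
\int_{I_l^1}\frac{du}{u}=\int_{I_l}\frac{\rho(u)}{u}\,du .
\end{equation}
Let $T$ have the discrete hazard $1-\inf I_l^1/\sup I_l^1$ at $t_{x,2l-1}$, $l=1,\dots,N$, and its remaining mass at $\infty$. Let $C$ be independent of $T$, with hazard $1-\inf I_l^0/\sup I_l^0$ at $t_{x,2l}$ and its remaining mass at $2$. An empty interval gives hazard zero. The products of the survival factors telescope, so $(Y,\delta)$ takes the values $(t_{x,2l-1},1)$, $(t_{x,2l},0)$ and $(2,0)$ with probabilities $|I_l^1|$, $|I_l^0|$ and $z$. By (\ref{split}), $-\log\PP(T=\infty)=\ell_x^\pm$. This defines $P^\pm\in\cP$ with $\beta(P^\pm)=\beta^\pm$.

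\emph{Step 4: coupling.} Give a subject of cell $x$ the index $l$ if $Y\in\{t_{x,2l-1},t_{x,2l}\}$, and the index $0$ if $Y=2$. In a $\rho$-sample, give the index $l$ if $U\in I_l$, and $0$ if $U\le z$. With $w=\inf I_l$, equation (\ref{split}) yields
$$
\Big|\,|I_l^1|-\int_{I_l}\rho\,\Big|
=\Big|\int_{I_l}\{\mathbf 1_{I_l^1}(u)-\rho(u)\}\Big(1-\frac wu\Big)du\Big|\le\frac1{zN^2}.
$$
The two laws of the pair (index, indicator) are therefore within $1/(zN)$ in total variation. We can thus couple the data from $P^\pm$ with independent $\rho_x^\pm$-samples of sizes $n_x$ in such a way that, outside an event of probability at most $p_N=n/(zN)+n^2/N$, all these pairs agree and no two subjects share a non-zero index.

Let $\Pi^\pm$ be the pattern obtained from the $\rho_x^\pm$-samples by ordering the subjects with $U>z$ first by cell, and then by decreasing $U$. Outside the exceptional event, the data set is regular and has pattern $\Pi^\pm$. By (\ref{ramsey}),
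$$
\EE_{P^\pm}\|\widehat\beta-\beta^\pm\|\ge\EE\big[\|\widetilde\beta(\Pi^\pm)-\beta^\pm\|\,\mathbf 1\{K\le k\}\big]-\alpha-p_N\,\mathrm{diam}(B).
$$
The pattern $\Pi^\pm$ is a function of the cell sizes and of the rank data of the cells. By Proposition \ref{prop_rank}, $\Pi^+$ and $\Pi^-$ have the same law given any cell sizes with $K\le k$. Average over the two signs and use the triangle inequality. The maximal risk of $\widehat\beta$ is then at least
$$
\tfrac12\|\beta^+-\beta^-\|\,\PP(K\le k)-\alpha-p_N\,\mathrm{diam}(B).
$$
Let $N\to\infty$, and then $\alpha\to0$.
\end{proof}

For part $(ii)$ we construct a line segment of observable laws along which the cure probability oscillates. This needs an interpolation lemma.

\begin{lem}\label{lem_interp}
Let $0<s\le1/8$, $k\ge1$ and $s_i=s\{1+i/(k+1)\}$, $i=0,\dots,k+1$. There is a function $f(t)=\sum_ia_i/(1+s_it)$ with real coefficients such that
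$$
\int_0^1\frac{f(t)}{1+s_it}\,dt=(-1)^i\quad\text{for all }i,\qquad\text{and}\qquad\sum_i|a_i|\le A^k,
$$
where $A>1$ depends only on $s$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem_interp}]
Write $\|\cdot\|_2$ for the norm of $L^2(0,1)$. For arbitrary real $a_i$, we have $f(t)=Q(t)/\prod_j(1+s_jt)$, where $\deg Q\le k+1$ and $\|Q\|_2\le(5/4)^{k+2}\|f\|_2$. The Legendre polynomial of degree $j$ is bounded in absolute value by $(2|y|+1)^j$ at any real $y$. Expanding $Q$ in the orthonormal Legendre basis of $L^2(0,1)$, we get
$$
|Q(t)|\le(k+2)(4/s+3)^{k+1}\|Q\|_2,\qquad -1/s\le t\le 0.
$$
Next, $Q(-1/s_i)=a_i\prod_{j\ne i}(1-s_j/s_i)$, and
$$
\prod_{j\ne i}\Big|1-\frac{s_j}{s_i}\Big|\ge\frac{i!\,(k+1-i)!}{\{2(k+1)\}^{k+1}}\ge\frac{(k+1)!}{\{4(k+1)\}^{k+1}}\ge(4e)^{-(k+1)}.
$$
Hence $\sum_i|a_i|\le A_0^k\|f\|_2$, with $A_0>1$ depending only on $s$. In particular the functions $1/(1+s_it)$ have an invertible Gram matrix, and the equations of the lemma have a solution. For this solution, $\|f\|_2^2=\sum_i(-1)^ia_i\le A_0^k\|f\|_2$. Thus $\sum_i|a_i|\le A_0^{2k}$.
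\end{proof}

\begin{proof}[Proof of Theorem \ref{th_low}$(ii)$]
We may assume that $\omega\le\min(\zeta,1)$. Take $s_i$, $f$ and $A$ from Lemma \ref{lem_interp} with $s=\omega/8$. Let $\beta^\pm=\beta_*\pm cA^{-k}\xi$, and write $\ell(x,\beta^\pm)=\bar\ell_x\pm d_x$. For $i=0,\dots,k+1$, let $P_{x,i}$ be the law of independent variables $T$ and $C$ with hazard rates
$$
\lambda_T(t)=\bar\ell_x+\frac{d_xf(t)}{1+s_it},\qquad
\lambda_C(t)=L-\bar\ell_x-\frac{s_i+d_xf(t)}{1+s_it},\qquad0\le t\le1,
$$
and remaining masses at $\infty$ and at $2$, respectively. On the disc $|t|<2$ we have $|1+s_it|\ge1/2$ and $|f(t)|\le2A^k$. Moreover, $|d_x|$ and $|\bar\ell_x-\ell(x,\beta_*)|$ are at most $McA^{-k}$. The two rates are therefore within $4s+5Mc$ of $\ell(x,\beta_*)$ and $L-\ell(x,\beta_*)$. Choose $c$ so small that $\beta^\pm\in B$ and $4s+5Mc\le\omega$. By (A3), the rates are then non-negative on $[0,1]$.

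By Lemma \ref{lem_interp},
$$
-\log\PP(T=\infty)=\int_0^1\lambda_T(t)\,dt=\bar\ell_x+(-1)^id_x,
$$
which is $\ell(x,\beta^+)$ for even $i$ and $\ell(x,\beta^-)$ for odd $i$. The total hazard rate is $L-s_i/(1+s_it)$, so $\PP(Y>t)=e^{-Lt}(1+s_it)$ on $[0,1]$. The law $Q_{x,i}$ of $(Y,\delta)$ thus has the mass $z(1+s_i)\ge z$ at $(2,0)$, and the sub-densities
$$
e^{-Lt}\{\bar\ell_x(1+s_it)+d_xf(t)\},\qquad
e^{-Lt}\{(L-\bar\ell_x)(1+s_it)-s_i-d_xf(t)\}
$$
on $[0,1]$, for $\delta=1$ and $\delta=0$. All three expressions are affine in $i$. For $j\le k$, the product measure $Q_{x,i}^{\otimes j}$ is therefore a polynomial in $i$ of degree at most $k$. Its finite difference of order $k+1$ vanishes, which means that
$$
\sum_{i\text{ even}}2^{-k}\binom{k+1}{i}Q_{x,i}^{\otimes j}=\sum_{i\text{ odd}}2^{-k}\binom{k+1}{i}Q_{x,i}^{\otimes j}.
$$
On each side the weights sum to one. Draw $i$ independently in each cell, from the even weights for $\beta^+$ and from the odd weights for $\beta^-$. These two priors have the stated properties. The bound on $R_\omega$ follows by averaging the two Bayes risks and using the triangle inequality on $\{K\le k\}$.
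\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_cell}]
Almost surely, $\delta_{[j]}$ is the indicator attached to the $j$th smallest $U$. From the density of a uniform order statistic,
\begin{equation}\label{order}
\frac{\EE\delta_{[j]}}{j}=\int_z^1\frac{\rho(u)}{u}\binom kju^j(1-u)^{k-j}\,du .
\end{equation}

$(i)$ Summing (\ref{order}) over $j$ and using (\ref{inv}) gives the bias. For the variance, let $k\ge1$ and remove one subject. Let $d_1,\dots,d_{k-1}$ be the indicators of the others, by increasing $U$, and let $S$ be the number of them with $U\le z$. Then $S$ is binomial $(k-1,z)$, and $d_j=0$ for $j\le S$. Putting the subject back, in position $i$ and with indicator $d$, changes the statistic by
$$
\frac di-\sum_{j\ge i}d_j\Big(\frac1j-\frac1{j+1}\Big).
$$
Both terms lie in $[0,1/(S+1)]$, because $d=1$ forces $i>S$. The Efron-Stein inequality (Boucheron \emph{et al.} 2013, Theorem 3.1) bounds the variance by the sum of the $k$ mean squared changes. Hence
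$$
\Var\widetilde\ell\le k\,\EE\frac1{(S+1)^2}\le2k\,\EE\frac1{(S+1)(S+2)}\le\frac{2}{(k+1)z^2}.
$$

$(ii)$ By (\ref{def_q}), (\ref{order}) and $b_0=1$, the sum in (\ref{def_l}) has mean $\int_z^1\rho(u)\{1-q(u)\}u^{-1}du$. Thus
$$
|\EE\widehat\ell-\ell|=\Big|\int_z^1\Big\{\frac12-\rho(u)\Big\}\frac{q(u)}{u}\,du\Big|\le\frac12\int_z^1\frac{|q(u)|}{u}\,du .
$$
We have $|q|=\sigma_kq$ on $(z,1)$, and $\{q(u)-1\}/u$ is a polynomial of degree $k-1$. By parts $(ii)$ and $(iii)$ of Lemma \ref{lem_sigma}, the right-hand side equals $\eps_k$.

We now bound the coefficients $b_j$. Let $y_i=1/u_i-1>0$. Since $1-u/u_i=(1-u)-y_iu$, we have $b_j=(-1)^je_j/\binom kj$, where $e_j$ is the $j$th elementary symmetric function of $y_1,\dots,y_k$. Maclaurin's inequality states that $e_j/\binom kj\le(e_1/k)^j$. To bound $e_1$, write $u=(1+z)/2-\{(1-z)/2\}\cosh s$ with $s>0$. The roots of $q$ are those of a rescaled Chebyshev polynomial of the second kind, so $q(u)$ is proportional to
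$$
\frac{\sinh\{(k+1)s\}}{\sinh s}=\sum_{i=0}^ke^{(k-2i)s}.
$$
The logarithmic derivative of this function of $s$ is at most $k$. At $u=0$ we have $du/ds=-\sqrt z$. Hence $\sum_{i=1}^k1/u_i=-q'(0)\le k/\sqrt z$, and
\begin{equation}\label{bj}
|b_j|\le y^j,\qquad\text{where }y=z^{-1/2}-1 .
\end{equation}
The sum in (\ref{def_l}) is therefore at most $k+(1+y)^k\le Mz^{-k/2}$ in absolute value. This gives the variance bound.

$(iii)$ If $z>1/4$, then $y<1$. Let $S'$ be the number of the $k$ subjects with $U\le z$. By (\ref{bj}), $|\sum_jb_j\delta_{[j]}/j|\le y^{S'}/(1-y)$. Moreover, $\EE y^{2S'}=(1-z+zy^2)^k\le M/k$. Combine this with part $(i)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_reg}]
Let $\Phi$ be the criterion in (\ref{def_beta}). Its Hessian is at least $cI$ on $B$, and $\nabla\Phi(\widehat\beta)^\top(\beta-\widehat\beta)\ge0$ because $B$ is convex. Hence
$$
c\|\beta-\widehat\beta\|^2\le\{\nabla\Phi(\beta)-\nabla\Phi(\widehat\beta)\}^\top(\beta-\widehat\beta)\le\|\nabla\Phi(\beta)\|\,\|\beta-\widehat\beta\|.
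$$
Now $\nabla\Phi(\beta)=|J|^{-1}\sum_{x\in J}v_x\{\ell(x,\beta)-Z_x\}$. Separate its mean from its centred part, and use the independence of the $Z_x$. This gives the result with $M_0=c_v/c$. In the homogeneous model we can take $c=c_v=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_bal}]
We first check that, for any design,
\begin{equation}\label{rootn}
R\ge R_\omega\ge cn^{-1/2}.
\end{equation}
Take $\beta^\pm=\beta_*\pm c'n^{-1/2}\xi$, and give $T$ and $C$ the constant hazard rates $\ell(x,\beta^\pm)$ and $L-\ell(x,\beta^\pm)$ on $[0,1]$, with remaining masses at $\infty$ and $2$. For small $c'$, these laws belong to $\cP_\omega$. The law of $Y$ does not depend on the sign. Given $Y=t\le1$, the indicator is a Bernoulli variable with mean $\ell(x,\beta^\pm)/L$, which is bounded away from $0$ and $1$. The Kullback-Leibler divergence between the two laws of the data is thus at most $Mc'^2$, and (\ref{rootn}) follows from Le Cam's two-point bound.

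The lower bounds in the theorem follow from (\ref{rootn}) and Theorem \ref{th_low}$(i)$. For the upper bounds, apply Proposition \ref{prop_reg} with $J=\{1,\dots,m\}$. Using $\widehat\ell$ and Proposition \ref{prop_cell}$(ii)$ gives $M_0\eps_k+M(mz^k)^{-1/2}$. If $z>1/4$, Proposition \ref{prop_cell}$(iii)$ gives $M_0\eps_k+Mn^{-1/2}$. Using $\widetilde\ell$ and Proposition \ref{prop_cell}$(i)$ gives $M\{(1-z)^k+n^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_small}]
Let $r_1$ be the value of $r$ at $z_1$. Take the laws used in the proof of Theorem \ref{th_low}$(i)$ for $z_1$, which have no atom at $0$. Censor each subject at time $0$ with probability $1-z/z_1$, independently of everything else. The new laws satisfy (\ref{cond}) with $z$, and have the same parameter. The subjects censored at $0$ carry no information, so the experiment is equivalent to the one for $z_1$ with independent binomial $(k,z/z_1)$ cell sizes.

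Let $N=\lceil k\log(1/r)/\{2\log(1/r_1)\}\rceil$. Then $m\le2r_1^{-4N}$ and $r_1^N\ge r_1r^{k/2}$. Since $\log(1/r)\ge2\sqrt z$, we also have $k/N\le\log(1/r_1)/\sqrt z$. The probability that some cell retains at least $N$ subjects is at most
$$
m\binom kN\Big(\frac z{z_1}\Big)^N\le2\Big\{\frac{e\sqrt z\,\log(1/r_1)}{z_1r_1^4}\Big\}^N .
$$
For small $z$ this tends to zero as $k\to\infty$. The bound of Theorem \ref{th_low}$(i)$, with $N$ in place of $k$, then gives $R\ge cr^{k/2}$ for large $k$. On the other hand, $r^k+n^{-1/2}\le2r^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_iid}]
Let $\lambda=n/m$. We start with three bounds. First, a union bound gives
\begin{equation}\label{maxload}
\PP(K>k)\le m\binom n{k+1}m^{-k-1}\le\frac{n\lambda^k}{(k+1)!}\le n\Big(\frac{e\lambda}{k}\Big)^k .
\end{equation}

Second, compute $\widetilde\ell$ from all the subjects of each cell, and apply Proposition \ref{prop_reg} given the cell sizes, with $J=\{1,\dots,m\}$. We have $\EE(1-z)^{n_x}\le e^{-z\lambda}$ and $\EE(n_x+1)^{-1}\le1/\lambda$. Proposition \ref{prop_cell}$(i)$ and Jensen's inequality yield
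\begin{equation}\label{up1}
R\le M(e^{-z\lambda}+n^{-1/2}).
\end{equation}

Third, let $m\ge2$, $1\le k\le n$, $J=\{x:n_x\ge k\}$ and $\mu=\EE|J|$. Then
\begin{equation}\label{mu}
\mu\ge m\binom nkm^{-k}(1-1/m)^n\ge m(\lambda/k)^ke^{-2\lambda}.
\end{equation}
For $x'\ne x$, the law of $n_{x'}$ given $n_x$ is stochastically decreasing in $n_x$. The events $\{n_x\ge k\}$ are thus pairwise negatively correlated, so $\Var|J|\le\mu$ and $\PP(|J|<\mu/2)\le4/\mu$. Given its size, $J$ is a simple random sample of the cells. The conditional mean squared Frobenius distance between $|J|^{-1}\sum_{x\in J}v_xv_x^\top$ and $m^{-1}\sum_xv_xv_x^\top$ is therefore at most $c_v^4/|J|$. Outside an event of probability at most $M/\mu$, it follows that $|J|\ge\mu/2$ and that the eigenvalue condition of Proposition \ref{prop_reg} holds. In that case use (\ref{def_beta}), with $\widehat\ell$ computed from the first $k$ subjects of each cell in $J$. Otherwise return $\beta_*$. This gives
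\begin{equation}\label{up2}
R\le M_0\eps_k+M(\mu z^k)^{-1/2}+M/\mu .
\end{equation}

$(i)$ The first claim follows from (\ref{rootn}) and (\ref{up1}). For the second, Theorem \ref{th_low} gives the lower bound $cA^{-k}\PP(K\le k)$, where $A=1/r$ for $R$, and $A$ depends on $\omega$ for $R_\omega$. Take $k=\lfloor\log n/(4\log A)\rfloor$, so that $A^{-k}\ge n^{-1/4}$. For large $n$ we have $k\ge\log n/(5\log A)$. If $m\ge M_1n/\log n$ with $M_1=5eA^{10}\log A$, then $e\lambda/k\le A^{-10}$, and (\ref{maxload}) is at most $1/n$.

$(iii)$ Let $\Delta=\log(m\log n/n)$. By assumption $\Delta\to\infty$, $\Delta=o(\log n)$, $\lambda=o(\log n)$ and $m=n^{1+o(1)}$. Fix $\theta>0$ and let $k=\lceil\theta\log n/\Delta\rceil$. Then $k\to\infty$, $k=o(\log n)$ and $\log(k/\lambda)=\Delta-\log\Delta+O(1)$. Hence $(\lambda/k)^k=n^{-\theta+o(1)}$.

If $\theta>1$, then (\ref{maxload}) tends to zero, and Theorem \ref{th_low}$(i)$ gives $R\ge cr^k$ for large $n$. If $\theta<1$, then (\ref{mu}) gives $\mu\ge n^{1-\theta+o(1)}$, whereas $z^k$ and $r^k$ are both $n^{o(1)}$. So (\ref{up2}) gives $R\le Mr^k$ for large $n$. Let $\theta$ tend to $1$ from both sides.

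$(iv)$ Here $n\lambda^k\to0$, so that $\lambda\to0$, and $\PP(K>k)\to0$ by (\ref{maxload}). Also $m\lambda^k\to\infty$, so that $\mu\to\infty$ by (\ref{mu}). Apply Theorem \ref{th_low}$(i)$ and (\ref{up2}).

$(ii)$ Suppose that $\limsup(\log m/\log n)\le1$. Every subsequence has a further subsequence along which $m\log n/n$ either is bounded or tends to infinity. In the first case $R\to0$ by (\ref{up1}), and in the second by $(iii)$. Hence $R\to0$, and so $R_\omega\to0$. Conversely, suppose that $m\ge n^{1+\eta}$ along a subsequence, for some $\eta>0$. Fix an integer $k>1/\eta$. Along this subsequence $\PP(K>k)\to0$ by (\ref{maxload}), and Theorem \ref{th_low} keeps both $R$ and $R_\omega$ away from zero.
\end{proof}

\end{document}
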